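\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}^{*}}
\newcommand{\Imb}{\mathrm{Imb}}
\newcommand{\ind}[1]{[\![#1]\!]}

\title{A Short Proof of the Generalization Bounds for Macro-AUC\\
in Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-AUC scores a multi-label predictor by averaging its AUC over the labels.
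Wu, Li and Yin (2023) bounded its generalization error in terms of the
label-wise class imbalance, with no logarithm of the number of labels. For this
purpose they developed a concentration inequality for several graph-dependent
tasks. We give a one-page proof of their base theorem that needs no such
inequality. It consists of one lemma on i.i.d.\ samples, followed by the
Cauchy--Schwarz, Jensen and Markov inequalities. The complexity term is
unchanged, and the constant of the confidence term drops from $3$ to $2\sqrt2$.
Their guarantees for the pairwise, univariate and reweighted losses follow in a
few lines, with equal or smaller constants. The proof also accounts for the
randomness of the class sizes, which the original argument treats as fixed.
\end{abstract}

\section{Introduction}

In Multi-Label Learning (MLC), each of $K$ labels splits the same $n$ instances
into positives and negatives. Macro-AUC is the fraction of correctly ordered
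positive--negative pairs, averaged over the labels. Its analysis meets two kinds
of dependence: the pairs of one label share instances, and all labels share the
sample. A union bound over the labels deals with the second kind, but introduces
$\log K$.

\citet{wu2023} avoided this loss. Their base theorem holds for every bounded
loss, and yields imbalance-aware guarantees for three kernel algorithms (see
Table~\ref{tab:summary}). Its proof goes through a new McDiarmid-type inequality
and a general bound for multiple tasks with graph-dependent examples, and later
work builds on this machinery \citep{zhang2025,shao2025}. This raises the
following question:
\begin{quote}
\emph{Can the same bounds, constants included, be read off from the classical
theory of i.i.d.\ samples?}
\end{quote}
We show that they can. To each set of disjoint positive--negative pairs we attach
a variable $V\ge1$ that controls the generalization gap on that set and has mean
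at most $2$. An average of such variables again has mean at most $2$, however
they depend on each other. Hence a single use of Markov's inequality handles
both kinds of dependence.

\begin{table}[t]
\centering\small
\caption{Summary of the results. Each entry lists the constants of the
complexity term and of the confidence term. Theorem numbers in the third column
are those of \citet{wu2023}.}
\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Result & Surrogate loss & \citet{wu2023} & This paper\\
\midrule
Base theorem & any bounded loss & $(2,3)$, Theorem 1 & $(2,2\sqrt2)$\\
$\mathcal A^{pa}$ & pairwise & $(4,3)$, Theorem 2 & $(4,2\sqrt2)$\\
$\mathcal A^{u_1}$ & univariate & $(4,3)/\tau_S^*$, Theorem 3
  & $(2,2\sqrt2)/\tau_S^*$\\
$\mathcal A^{u_2}$ & reweighted univariate & $(8,6)$, Theorem 4 & $(4,4\sqrt2)$\\
\bottomrule
\end{tabular}
\end{table}

Technically, the averaging step is modeled on the chromatic PAC-Bayes argument
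of \citet{ralaivola2010}. We apply it to Rademacher-penalized deviations and to
all labels at once. The only other inputs are three textbook facts about
independent variables, stated in Appendix~\ref{app:background}.

\section{Preliminaries}

\textbf{Notations.} We write $[K]=\{1,\dots,K\}$, $t_+=\max\{t,0\}$, and
$\ind{\cdot}$ for an indicator. The letter $\sigma$ always denotes independent
uniform signs. As usual, suprema are assumed to be measurable.

\subsection{Problem Setting}

The sample $S=\{(\x_i,\y_i)\}_{i=1}^n$ is i.i.d.\ from a distribution $P$ on
$\mathcal X\times\{-1,+1\}^K$, with $\theta_k=P(y_k=1)\in(0,1)$. Let $P_k^\pm$
be the law of $\x$ given $y_k=\pm1$. The $k$-th label column
$\y^k=(y_{1k},\dots,y_{nk})$ determines the index sets
$S_k^\pm=\{i:y_{ik}=\pm1\}$ and the number of pairs $m_k=|S_k^+||S_k^-|$.
Predictors $f=(f_1,\dots,f_K):\mathcal X\to\mathbb R^K$ range over a fixed
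class $\F$.

\subsection{Evaluation Measure and Risk}

A loss $L_\phi(\x^+,\x^-,f_k)\ge0$ has the empirical and expected risks
\begin{align}
\widehat R_S^\phi(f)&=\frac1K\sum_{k=1}^K\frac1{m_k}
  \sum_{(p,q)\in S_k^+\times S_k^-}L_\phi(\x_p,\x_q,f_k),\label{eq:emp}\\
R_\phi(f)&=\frac1K\sum_{k=1}^K
  \E_{(\x^+,\x^-)\sim P_k^+\times P_k^-}\,L_\phi(\x^+,\x^-,f_k).\label{eq:risk}
\end{align}
For $L_{0/1}=\ind{f_k(\x^+)\le f_k(\x^-)}$, these are one minus the empirical
and the population Macro-AUC.

\citet{wu2023} write the expected risk as $\E_S\widehat R_S^\phi(f)$. This agrees
with Eq.~\eqref{eq:risk}: whenever the $k$-th term of Eq.~\eqref{eq:emp} is
defined, its mean given $\y^k$ is the $k$-th term of Eq.~\eqref{eq:risk}. The
two forms can differ only if the loss itself changes with the sample, a case
treated in Appendix~\ref{app:dependent}.

\section{Methods}

This section recalls the losses and algorithms studied by \citet{wu2023}.

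\subsection{Surrogate Losses}

Fix a base loss $\ell$ with $\ell(t)\ge\ind{t\le0}$. The pairwise, univariate and
reweighted univariate losses are
\begin{align*}
L_{pa}(\x^+,\x^-,f_k)&=\ell\big(f_k(\x^+)-f_k(\x^-)\big),\\
L_{u_1}(\x^+,\x^-,f_k)&=\tfrac{|S_k^+|}{n}\,\ell\big(f_k(\x^+)\big)
  +\tfrac{|S_k^-|}{n}\,\ell\big(-f_k(\x^-)\big),\\
L_{u_2}(\x^+,\x^-,f_k)&=\ell\big(f_k(\x^+)\big)+\ell\big(-f_k(\x^-)\big).
\end{align*}

\subsection{Learning Algorithm}

The algorithms $\mathcal A^{pa}$, $\mathcal A^{u_1}$ and $\mathcal A^{u_2}$
minimize the corresponding empirical risks with a squared-norm penalty. For a
kernel $\kappa$ with feature map $\Phi$, their guarantees are uniform bounds over
\begin{equation}\label{eq:class}
\F=\big\{f:\ f_k(\x)=\langle\w_k,\Phi(\x)\rangle,\ \|\w_k\|\le\Lambda
\text{ for all }k\in[K]\big\}.
\end{equation}

\section{Theoretical Results}

We state the results here and prove them in Appendices~\ref{app:general}
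and~\ref{app:macro}. The two definitions and the assumption come from
\citet{wu2023}.

\begin{definition}[\textbf{Label-wise class imbalance}]
Let $\tau_k=\min\{|S_k^+|,|S_k^-|\}/n$, $\tau_S^*=\min_k\tau_k$, and
\[
\Imb_1=\frac1K\sum_{k=1}^K\sqrt{\frac1{\tau_k}},\qquad
\Imb_2=\sqrt{\frac1K\sum_{k=1}^K\frac1{\tau_k}}.
\]
If some $\tau_k$ is $0$, the generalization bounds below are read as $+\infty$.
\end{definition}

\begin{assumption}[\textbf{For the kernel algorithms}]\label{ass:kernel}
The class $\F$ is given by Eq.~\eqref{eq:class}, and $\kappa(\x,\x)\le r^2$ on
$\mathcal X$. The base loss is $\rho$-Lipschitz, and is at most $B$ wherever the
surrogate evaluates it.
\end{assumption}

\begin{definition}[\textbf{Fractional Rademacher complexity}]\label{def:rad}
A \emph{matching} is a nonempty subset of $S_k^+\times S_k^-$ in which no two
pairs share an index. For each $k$ and each value of $\y^k$ with $m_k>0$, fix any
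finite family of matchings $I_{kj}$ and weights $\omega_{kj}>0$ such that
\begin{equation}\label{eq:cover}
\sum_{j:\,(p,q)\in I_{kj}}\omega_{kj}=1\quad\text{for every pair }(p,q),
\qquad \sum_j\omega_{kj}=\max\{|S_k^+|,|S_k^-|\}.
\end{equation}
Then
\[
\Rad(L_\phi\circ\F)=\frac1K\sum_{k=1}^K\frac1{m_k}\sum_j\omega_{kj}\,
\E_\sigma\sup_{f\in\F}\sum_{(p,q)\in I_{kj}}\sigma_{pq}L_\phi(\x_p,\x_q,f_k).
\]
\end{definition}

Such families exist: match the smaller class into the larger one and take all
cyclic shifts, each with weight $1$. A smaller total weight is impossible, since
the pairs through one index of the smaller class lie in different matchings. So
these families are exactly the minimal fractional independent vertex covers used
by \citet{wu2023}.

\begin{theorem}[\textbf{The base theorem of Macro-AUC}]\label{thm:base}
Let $L_\phi$ take values in $[0,M]$ and let $\delta\in(0,1)$. With probability at
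least $1-\delta$, every $f\in\F$ satisfies
\[
R_\phi(f)\le\widehat R_S^\phi(f)+2\,\Rad(L_\phi\circ\F)
+2\sqrt2\,M\sqrt{\frac{\log(2/\delta)}{2n}}\ \Imb_2 .
\]
\end{theorem}

\begin{remark*}
Since $2\sqrt2<3$, this implies Theorem~1 of \citet{wu2023}. Nothing is assumed
about the dependence between labels.
\end{remark*}

\subsection{General Case}

\begin{theorem}[\textbf{Learning guarantees of $\mathcal A^{pa}$,
$\mathcal A^{u_1}$ and $\mathcal A^{u_2}$}]\label{thm:alg}
Let Assumption~\ref{ass:kernel} hold, let $\delta\in(0,1)$, and put
$\varepsilon=\sqrt{\log(2/\delta)/(2n)}$. Each of the following holds with
probability at least $1-\delta$, simultaneously for all $f\in\F$:
\begin{align}
R_{0/1}(f)&\le R_{pa}(f)\le\widehat R_S^{pa}(f)
 +\frac{4\rho r\Lambda}{\sqrt n}\,\Imb_1+2\sqrt2\,B\varepsilon\,\Imb_2,
 \label{eq:pa}\\
R_{0/1}(f)&\le\frac1{\tau_S^*}\Big(\widehat R_S^{u_1}(f)
 +\frac{2\rho r\Lambda}{\sqrt n}\,\Imb_1+2\sqrt2\,B\varepsilon\,\Imb_2\Big),
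 \label{eq:u1}\\
R_{0/1}(f)&\le R_{u_2}(f)\le\widehat R_S^{u_2}(f)
 +\frac{4\rho r\Lambda}{\sqrt n}\,\Imb_1+4\sqrt2\,B\varepsilon\,\Imb_2.
 \label{eq:u2}
\end{align}
\end{theorem}

These bounds imply Theorems~2, 3 and~4 of \citet{wu2023}, respectively.

\subsection{Balanced and Extremely Imbalanced Cases}

If every $\tau_k$ equals $1/2$, then $\Imb_1=\Imb_2=\sqrt2$, and the error terms
of all three bounds are $O(n^{-1/2})$. If every $\tau_k$ equals $1/n$, then
$\Imb_1=\Imb_2=\sqrt n$. The error terms are then $O(1)$ for $\mathcal A^{pa}$
and $\mathcal A^{u_2}$, and $O(n)$ for $\mathcal A^{u_1}$. These are the two
special cases singled out by \citet{wu2023}.

\subsection{Comparison and Discussion}

\begin{itemize}
\item \textbf{The base theorem.} The original proof establishes a concentration
inequality for graph-dependent tasks and repeats the ghost-sample argument over
the covers. It then applies the inequality twice, to the deviation and to the
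complexity, and takes a union bound. Here these steps are replaced by
Lemma~\ref{lem:iid} and the chain of inequalities~\eqref{eq:chain}.

\item \textbf{The three algorithms.} The original proofs introduce two more
fractional complexities, each with its own contraction lemma and kernel estimate.
Here the usual estimate for linear classes is applied on each matching. The bound
for $\mathcal A^{u_1}$ is a deterministic consequence of the bound for
$\mathcal A^{u_2}$.

\item \textbf{Random class sizes.} The general bound of \citet{wu2023} is proved
for fixed task sizes and graphs, whereas for Macro-AUC these depend on the sample.
When $K=1$, conditioning on the labels removes the difficulty. When $K>1$,
conditioning on all labels gives $\x_i$ the law $P(\x\mid\y_i)$, which need not be
$P_k^\pm$. Our proof conditions on one column at a time, inside an expectation,
so the issue does not arise.
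\end{itemize}

Appendix~\ref{app:additional} covers some related claims of \citet{wu2023},
including the rate announced in their summary table. Theorems~\ref{thm:base}
and~\ref{thm:alg} do not depend on it.

\subsection{Proof Sketch}

\emph{Step 1} (Appendix~\ref{app:general}). For $s$ i.i.d.\ points, let $D$ be the
uniform deviation minus twice the empirical Rademacher complexity. Then
$D\le2M\sqrt{(\log V)/s}$ for a variable $V\ge1$ with $\E V\le2$.

\emph{Step 2} (Appendix~\ref{app:macro}). Given $\y^k$, a matching of label $k$ is
an i.i.d.\ sample, so Step~1 applies to it. Average over matchings and labels.
Cauchy--Schwarz splits off the factor $\Imb_2/\sqrt n$, Jensen moves the average
inside the logarithm, and Markov bounds the averaged $V$ by $2/\delta$.

\section{Related Work}

\textbf{Generalization of Macro-AUC.} Up to constants, Theorems~\ref{thm:base}
and~\ref{thm:alg} are due to \citet{wu2023}. \citet{zhang2025} extend that
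analysis to margin losses and continual learning. \citet{shao2025} add
Bennett- and Talagrand-type inequalities and obtain faster rates under further
conditions; we do not address those rates. \citet{zhang2024} also relate the
generalization of Macro-AUC to class imbalance. We know of no earlier proof of
Theorem~\ref{thm:base} besides the original one.

\textbf{Proof techniques.} Writing a pairwise statistic as an average of
independent sums goes back to \citet{hoeffding1963}. \citet{janson2004} did this
with fractional covers, and \citet{usunier2005} introduced the fractional
Rademacher complexity. \citet{agarwal2005} condition on the label sequence to
obtain AUC bounds in terms of the observed class sizes. The closest argument to
ours is that of \citet{ralaivola2010}. For a single graph, they average
exponentiated KL deviations over a cover and then use Markov's and Jensen's
inequalities; our weights $\pi_{kj}$ are theirs. The same stability of a mean
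bound under dependent averaging underlies the merging of e-values
\citep{vovk2021}.

We claim no novelty for Lemma~\ref{lem:iid} by itself. Applying McDiarmid's
inequality to a deviation and its penalty together is familiar from
\citet{bartlett2002}. Improvements of the usual i.i.d.\ Rademacher bound are
known \citep{oneto2013}, and integrating a sub-Gaussian tail is standard. Our
contribution is to combine these ideas into a direct proof of the multi-label
theorem.

\section{Conclusion}

The Macro-AUC bounds of \citet{wu2023} follow by averaging one i.i.d.\ estimate
over matchings and labels. When that estimate is expressed as a bound on a mean,
linearity of expectation takes care of the shared instances, the dependent labels
and the random class sizes.

\appendix

\section{General Techniques}\label{app:general}

\subsection{Backgrounds}\label{app:background}

\begin{enumerate}[(F1)]
\item \textbf{Bounded differences} \citep{mcdiarmid1989}. Let $Z$ be a function of
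independent variables that changes by at most $c_i$ when the $i$-th variable is
replaced, and let $c^2=\sum_ic_i^2$. Then for $\lambda\in\mathbb R$ and $t>0$,
\[
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2c^2/8},\qquad
\PP(Z-\E Z\ge t)\le e^{-2t^2/c^2}.
\]

\item \textbf{Symmetrization} \citep[proof of Theorem~3.3]{mohri2018}. For
i.i.d.\ $z_1,\dots,z_s$ and a uniformly bounded class $\G$, writing
$\E g=\E g(z_1)$,
\[
\E\sup_{g\in\G}\sum_i\big(\E g-g(z_i)\big)\le2\,\E\sup_{g\in\G}\sum_i\sigma_ig(z_i).
\]

\item \textbf{Contraction} \citep[Lemma~5.7]{mohri2018}. For a $\rho$-Lipschitz
$\ell$ and a bounded set $T\subset\mathbb R^s$,
\[
\E_\sigma\sup_{t\in T}\sum_i\sigma_i\ell(t_i)
\le\rho\,\E_\sigma\sup_{t\in T}\sum_i\sigma_it_i.
\]
\end{enumerate}

\subsection{A lemma on i.i.d.\ samples}

\begin{lemma}[\textbf{The Rademacher bound in moment form}]\label{lem:iid}
Let $z_1,\dots,z_s$ be i.i.d., and let $\G$ be a class of functions with values in
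$[0,M]$, where $M>0$. Put
\[
D=\sup_{g\in\G}\frac1s\sum_{i=1}^s\big(\E g-g(z_i)\big)
 -\frac2s\,\E_\sigma\sup_{g\in\G}\sum_{i=1}^s\sigma_ig(z_i),
\qquad V=\exp\Big(\frac{sD_+^2}{4M^2}\Big),
\]
so that $V\ge1$ and $D\le2M\sqrt{(\log V)/s}$. Then $\E V\le2$.
\end{lemma}

\begin{proof}
Replacing $z_i$ changes the first term of $D$ by at most $M/s$. The same is true
of the second term, in spite of its factor $2$. Indeed, fix the other signs and
let $u(g)=\sum_{l\ne i}\sigma_lg(z_l)$. Since $0\le g\le M$,
\[
2\,\E_{\sigma_i}\sup_g\big(u(g)+\sigma_ig(z_i)\big)
=\sup_g\big(u(g)+g(z_i)\big)+\sup_g\big(u(g)-g(z_i)\big)
\in\big[2\sup u,\ 2\sup u+M\big].
\]
The lower end comes from using the same $g$ in both suprema. This interval has
length $M$ and does not depend on $z_i$.

Thus $D$ has differences at most $2M/s$, and $\E D\le0$ by (F2). By (F1),
$\PP(D>t)\le e^{-st^2/(2M^2)}$ for $t>0$. This says that $\PP(V>v)\le v^{-2}$ for
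$v>1$, so $\E V\le1+\int_1^\infty v^{-2}\,dv=2$.
\end{proof}

\section{Macro-AUC Maximization in MLC}\label{app:macro}

\subsection{Proof of Theorem~\ref{thm:base}}\label{app:base}

\begin{proof}
For a label with $\tau_k>0$, let $s_{kj}=|I_{kj}|$ and
$\pi_{kj}=\omega_{kj}s_{kj}/m_k$. The two conditions in Eq.~\eqref{eq:cover} give
\begin{equation}\label{eq:weights}
\sum_j\pi_{kj}=1,\qquad\sum_j\frac{\pi_{kj}}{s_{kj}}=\frac1{n\tau_k}.
\end{equation}
Given the column $\y^k$ alone, these weights are fixed, and the pairs
$(\x_p,\x_q)$ with $(p,q)\in I_{kj}$ are i.i.d.\ from $P_k^+\times P_k^-$. Let
$D_{kj}$ and $V_{kj}$ be the variables of Lemma~\ref{lem:iid} for these pairs and
the class $\{L_\phi(\cdot,\cdot,f_k):f\in\F\}$. Put $V_k=\sum_j\pi_{kj}V_{kj}$,
and put $V_k=1$ if $\tau_k=0$. The lemma gives $\E[V_k\mid\y^k]\le2$, and hence
$\E V_k\le2$. By Markov's inequality, with probability at least $1-\delta$,
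\begin{equation}\label{eq:markov}
\frac1K\sum_kV_k\le\frac2\delta .
\end{equation}

Now take a sample with all $\tau_k>0$, since otherwise there is nothing to prove.
By Eq.~\eqref{eq:cover}, the mean loss over all pairs of label $k$ is the
$\pi_{kj}$-weighted average of the mean losses over the matchings. By
Definition~\ref{def:rad}, the complexity decomposes with the same weights. The
numbers $\pi_{kj}/K$ sum to $1$, so for every $f\in\F$,
\begin{equation}\label{eq:chain}
\begin{aligned}
R_\phi(f)-\widehat R_S^\phi(f)-2\,\Rad(L_\phi\circ\F)
&\le\sum_{k,j}\frac{\pi_{kj}}K\,D_{kj}
 \le2M\sum_{k,j}\frac{\pi_{kj}}K\sqrt{\frac{\log V_{kj}}{s_{kj}}}\\
&\le2M\sqrt{\sum_{k,j}\frac{\pi_{kj}}{Ks_{kj}}}\
  \sqrt{\sum_{k,j}\frac{\pi_{kj}}K\log V_{kj}}\\
&\le2M\,\frac{\Imb_2}{\sqrt n}\ \sqrt{\log\Big(\frac1K\sum_kV_k\Big)} .
\end{aligned}
\end{equation}
The second line is Cauchy--Schwarz. The third uses Eq.~\eqref{eq:weights} and the
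concavity of the logarithm. Inserting Eq.~\eqref{eq:markov} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
For vectors $v_1,\dots,v_s$ of norm at most $c$, (F3) gives
\[
\E_\sigma\sup_{\|\w\|\le\Lambda}\sum_i\sigma_i\ell(\langle\w,v_i\rangle)
\le\rho\Lambda\,\E_\sigma\Big\|\sum_i\sigma_iv_i\Big\|
\le\rho\Lambda\Big(\sum_i\|v_i\|^2\Big)^{1/2}\le\rho\Lambda c\sqrt s .
\]
Apply this on a matching $I_{kj}$. For $L_{pa}$, use the vectors
$\Phi(\x_p)-\Phi(\x_q)$ and $c=2r$. For $L_{u_2}$, split the supremum in two, and
use $\Phi(\x_p)$ and $-\Phi(\x_q)$, each with $c=r$. Both cases give
$2\rho r\Lambda\sqrt{s_{kj}}$. By Eq.~\eqref{eq:weights} and the concavity of the
square root, both losses therefore satisfy
\[
\Rad(L_\phi\circ\F)\le\frac{2\rho r\Lambda}K\sum_{k,j}\frac{\pi_{kj}}{\sqrt{s_{kj}}}
\le\frac{2\rho r\Lambda}{\sqrt n}\,\Imb_1 .
\]
Both losses also dominate $L_{0/1}$. For $L_{pa}$ this is immediate. For
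$L_{u_2}$, note that $f_k(\x^+)\le f_k(\x^-)$ forces $f_k(\x^+)\le0$ or
$-f_k(\x^-)\le0$. So Theorem~\ref{thm:base} gives Eq.~\eqref{eq:pa} with $M=B$,
and Eq.~\eqref{eq:u2} with $M=2B$.

Finally, both weights in $L_{u_1}$ are at least $\tau_S^*$, so
$\widehat R_S^{u_2}\le\widehat R_S^{u_1}/\tau_S^*$. Since also $2\le1/\tau_S^*$,
Eq.~\eqref{eq:u2} implies Eq.~\eqref{eq:u1}.
\end{proof}

\section{Additional Results}\label{app:additional}

The proofs of the main results are complete. This appendix treats three related
statements in \citet{wu2023}.

\subsection{A bound in terms of $\Imb_1$ alone}

The summary table of \citet{wu2023} reports the rate $O(\Imb_1/\sqrt n)$, treating
$\Imb_2$ as comparable to $\Imb_1$. Their ratio can be of order $\sqrt K$: take
$n\ge K^2$, one $\tau_k$ equal to $1/n$, and the others equal to $1/2$. The
reported rate is nevertheless correct.

\begin{proposition}[\textbf{The base theorem with $\Imb_1$}]
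Theorem~\ref{thm:base} remains true with its last term replaced by
$4M\sqrt{\log(2/\delta)/(2n)}\ \Imb_1$.
\end{proposition}

\begin{proof}
We may assume $n\ge2$. Let $a_k=(n\tau_k)^{-1/2}$ if $\tau_k>0$, and $a_k=0$
otherwise. Put $A=\sum_ka_k$, $b_k=\E a_k$, $b=\sum_kb_k$ and
$\Omega=\{\tau_S^*>0\}$. On $\Omega$, the steps of Eq.~\eqref{eq:chain} for a
single label give $\sum_j\pi_{kj}D_{kj}\le2Ma_k\sqrt{\log V_k}$. Since
$\sqrt{\log v}$ is concave on $[1,\infty)$, the left side of
Eq.~\eqref{eq:chain} is at most
\[
2M\,\frac{\Imb_1}{\sqrt n}\sqrt{\log T},\qquad\text{where }T=\frac1A\sum_ka_kV_k .
\]
By Markov's inequality, it suffices to show that $\E[\sqrt T;\Omega]\le2$, the
expectation being restricted to $\Omega$.

Fix $k$, and let $N=|S_k^+|$ and $\beta=\min\{\theta_k,1-\theta_k\}$. We have
$a_k^2\le\frac2{N+1}+\frac2{n-N+1}$ and
\[
\E\frac1{N+1}=\frac{1-(1-\theta_k)^{n+1}}{(n+1)\theta_k}\le\frac1{n\beta},
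\]
and likewise for $n-N$. So $b_k^2\le4/(n\beta)$. As $\E[n\tau_k]\le n\beta$, it
follows that $b_k\,\E\sqrt{n\tau_k}\le2$. On $\Omega$, Cauchy--Schwarz gives
$b^2\le A\sum_kb_k^2\sqrt{n\tau_k}$, and therefore $\E[1/A;\Omega]\le2/b$.
Moreover $\E\sum_ka_kV_k\le2b$, because $a_k$ is a function of $\y^k$. By
Cauchy--Schwarz again, $\E[\sqrt T;\Omega]\le\sqrt{(2/b)\cdot2b}=2$.
\end{proof}

\subsection{Losses that change with the sample}\label{app:dependent}

The proof of Theorem~\ref{thm:base} is unchanged if the loss of label $k$ depends
on $k$ and $\y^k$, provided Eq.~\eqref{eq:risk} is evaluated at the observed
$\y^k$. For such losses the left side cannot in general be replaced by
$\E_S\widehat R_S^\phi(f)$, whatever the constant. Take $K=1$, $\theta_1=1/2$ and
$L_\phi=\ind{|S_1^+|\text{ is even}}$. The complexity is zero and
$\E_S\widehat R_S^\phi\to1/2$, yet the right side is $O(n^{-1/2})$ with
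probability tending to $1/2$.

\citet{wu2023} introduce the form $\E_S\widehat R_S^\phi$ for the sake of
$L_{u_1}$. Our proof of Eq.~\eqref{eq:u1} does not need it, but for this loss the
replacement is valid, with their constant.

\begin{proposition}[\textbf{The base theorem for $L_{u_1}$}]
Suppose that $0\le\ell(\pm f_k(\x))\le B$ always holds. With probability at least
$1-\delta$, every $f\in\F$ satisfies
\[
\frac1K\sum_k\E\,\ell(y_kf_k(\x))\le\widehat R_S^{u_1}(f)+2\,\Rad(L_{u_1}\circ\F)
+3B\sqrt{\frac{\log(2/\delta)}{2n}}\ \Imb_2 .
\]
\end{proposition}

\begin{proof}
Let $\hat\theta_k=|S_k^+|/n$. The $k$-th term on the left exceeds the $k$-th term
of Eq.~\eqref{eq:risk} by at most $B|\hat\theta_k-\theta_k|$. Put
\[
Y_{kj}=\frac{\sqrt{s_{kj}}}B\big(D_{kj}-\E[D_{kj}\mid\y^k]\big),\qquad
U_k=\sqrt{\frac n2}\,(\hat\theta_k-\theta_k),\qquad
W_{kj}=e^{2(Y_{kj}+|U_k|)^2/9}.
\]
Since $\E[D_{kj}\mid\y^k]\le0$ and $s_{kj}\le n/2$,
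\[
D_{kj}+B|\hat\theta_k-\theta_k|\le\frac{3B}{\sqrt2}\sqrt{\frac{\log W_{kj}}{s_{kj}}}.
\]
Given $S$, draw $j$ with probability $\pi_{kj}$ and set $Y_k=Y_{kj}$; set $Y_k=0$
if $\tau_k=0$. Apply (F1) first given $\y^k$, and then to $\y^k$, to get
$\E e^{\lambda(Y_k\pm U_k)}\le e^{\lambda^2/2+\lambda^2/16}$. Averaging over
$\lambda\sim\mathcal N(0,4/9)$ gives $\E e^{2(Y_k\pm U_k)^2/9}\le\sqrt2$. As
$\max\{u,v\}\le u+v-1$ for $u,v\ge1$, the variable $\sum_j\pi_{kj}W_{kj}$ (taken to
be $1$ if $\tau_k=0$) has mean at most $2\sqrt2-1<2$. Now use
Eqs.~\eqref{eq:markov} and~\eqref{eq:chain} with $W_{kj}$ in place of $V_{kj}$ and
$3B/\sqrt2$ in place of $2M$.
\end{proof}

\subsection{Multiple tasks with graph-dependent examples}

In Appendix~A of \citet{wu2023}, task $k$ has a fixed number $m_k$ of identically
distributed examples. They are fractionally covered by sets $I_{kj}$ of
independent examples, with total weight $\chi_k$. The proof in
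Appendix~\ref{app:base} applies with $\chi_k/m_k$ in place of $1/(n\tau_k)$ and
without conditioning. It gives the empirical form of their general bound, again
with $2\sqrt2$ in place of $3$.

Their McDiarmid-type inequality was not used above. For completeness we record its
proof, which is their own argument (following \citealp{janson2004}) with the two
convexity steps merged. Let $Z=\sum_{k,j}\omega_{kj}Z_{kj}$, where $Z_{kj}$ is a
function of the examples in $I_{kj}$ with differences at most $c_{ki}>0$. Put
$h_{kj}=\omega_{kj}(\sum_{i\in I_{kj}}c_{ki}^2)^{1/2}$ and $h=\sum_{k,j}h_{kj}$.
By convexity and (F1),
\[
\E e^{\lambda(Z-\E Z)}
\le\sum_{k,j}\frac{h_{kj}}h\,
\E\exp\Big(\frac{\lambda h\,\omega_{kj}}{h_{kj}}(Z_{kj}-\E Z_{kj})\Big)
\le e^{\lambda^2h^2/8}.
\]
Hence $\PP(Z-\E Z\ge t)\le e^{-2t^2/h^2}$. Two uses of Cauchy--Schwarz give
$h^2\le K\sum_k\chi_k\sum_ic_{ki}^2$, which yields their inequality. To get the
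form of their general bound with the expected complexity, let $Z_{kj}$ be the
supremum of the summed deviations on $I_{kj}$, divided by $Km_k$. Then
$c_{ki}=M/(Km_k)$, and (F2) bounds $\E Z$ by twice that complexity.

\end{document}
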